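# Limits of second-order cone programming in robust portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldfarb and Iyengar showed that the worst-case variance of a portfolio has an exact second-order cone description of linear size when the factor loadings of all assets lie in ellipsoids of one common shape. We show that this fails, even approximately, once some loadings are known to be zero. For large $n$ and $2\le K\le n^{c/\log\log n}$, we construct a market of $n$ assets, each exposed to a single factor, in which every second-order cone system that approximates a certain long-only variance constraint within a factor $K$ has size at least $\exp(n^{c/\log K})$. Here $c>0$ is an absolute constant, and no complexity assumption is used. A semidefinite program of polynomial size is known to achieve the factor $\pi/2$. We also consider uncorrelated factors, with $s$ factors and a separate ellipsoid for each asset. For each fixed power of two $s$, the best factor that second-order cone systems of polynomial size can guarantee in this class lies between $s$ and $1+\pi s/2$.

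**Keywords:** Robust optimization, Factor models, Second-order cone programming, Extended formulations, Nonnegative rank.

## 1 Introduction

An investor who follows Markowitz [17] trades expected return against variance, and must estimate both from data. The robust approach replaces the estimates by uncertainty sets and charges each portfolio its worst-case variance. Goldfarb and Iyengar [12] developed this approach for factor models. Their central lemma turns the worst-case variance constraint into a small system of second-order cone constraints, so that the robust problems become second-order cone programs (SOCPs).

The lemma requires the loading vectors of all assets to lie in ellipsoids of the same shape. Regression produces such ellipsoids when every asset is regressed on the same factors over the same dates. In general it does not when an asset is regressed only on the indices of its own sector, or only over its own history. One might hope that a larger SOCP, or one that is conservative by a modest factor, would cover these cases. We prove that in the worst case it does not.

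Our results are the following.

(a) We take the model of [12] and add the information that each asset loads only on its own factor. For a suitable factor covariance, an SOCP that approximates the long-only variance constraint within a constant factor must have size $\exp(n^{\Omega(1)})$. SOCPs of polynomial size lose a factor $n^{\Omega(1/\log\log n)}$ (Theorem 1).

(b) Suppose the factors are uncorrelated, and each asset has $s$ factors and its own ellipsoid. An SOCP of size $O(ns)$ then achieves the factor $1+\pi s/2$. When $s$ is a fixed power of two, any fixed factor below $s$ requires size $\exp(n^{\Omega(1)})$ in the worst case (Theorem 2).

(c) Both lower bounds rest on a lemma that converts local distributions with sparse dependence into lower bounds on nonnegative rank, without adding variables (Lemma 4).

Nesterov's theorem [18] gives a semidefinite approximation within $\pi/2$ for all these markets (see also [2]). Improving on $\pi/2$ for convex quadratic maximization over a box is NP-hard [5]. Thus computational hardness cannot exclude any factor above $\pi/2$. Fawzi [9] proved that the $3\times3$ semidefinite cone has no second-order cone description, but this concerns exact descriptions only. Braun, Fiorini, Pokutta and Steurer [3] and Fawzi [10] gave spectrahedra with no small polyhedral approximation. Their arguments use linear functions with coefficients of both signs, whereas the risk due to uncertain loadings is monotone in the position sizes.

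The closest results are the lower bounds of Chan, Lee, Raghavendra and Steurer [7] and of Kothari, Meka and Raghavendra [15] for linear relaxations of Max-Cut. They plant a hard instance on a small fraction of the variables. The corresponding portfolio is concentrated and really does have a large variance, so it gives no gap here. We need instances that use all variables evenly and whose value is bounded by an eigenvalue. Brown-Cohen and Raghavendra [6] treat instances on all variables, for random constraints of higher arity. Our proof combines local distributions in the style of Charikar, Makarychev and Makarychev [8], the dense restrictions of [13, 15, 6], and the Fourier argument for hidden matchings of Gavinsky et al. [11].

Section 2 describes the model and states the theorems. Section 3 proves the upper bounds. Section 4 constructs the hard portfolios, and Section 5 bounds the size of any system that certifies them. Section 6 completes the proofs and treats the Sharpe ratio.

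## 2 Market model and approximate risk constraints

The returns of $n$ assets are
$$r=\mu+V^Tf+\epsilon .$$
The vector $f\in\mathbf R^m$ of factor returns has covariance $F\succ0$. The residual $\epsilon$ is independent of $f$ and has diagonal covariance $D\succ0$. The loading matrix is $V=V_0+W$, where the $i$-th column of $W$ ranges over the ellipsoid $\{L_i\xi:\|\xi\|\le1\}$. The worst-case variance of a portfolio $\phi$ is
$$\sigma^2(\phi)=\max_W\|F^{1/2}(V_0+W)\phi\|^2+\phi^TD\phi .$$
The model of [12] is the case $L_i=\rho_iG^{-1/2}$ for one matrix $G\succ0$. A loading that is known exactly corresponds to a zero row of $L_i$.

As in most of [12], short sales are excluded. The portfolios that meet a variance limit $\nu$ form the set
$$\Phi(\nu)=\{\phi\ge0:\ \mathbf 1^T\phi=1,\ \sigma^2(\phi)\le\nu\}.$$

**Definition 1** *A set $P\subset\mathbf R^n$ is a $K$-approximation of $\Phi(\nu)$ if $\Phi(\nu)\subset P\subset\Phi(K\nu)$. A second-order cone description of $P$ is a system of linear equations, linear inequalities and second-order cone constraints, in $\phi$ and auxiliary variables, whose solution set projects onto $P$. Its size is the number of inequalities plus the total dimension of the cones.*

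The coefficients may be arbitrary real numbers and may depend in any way on the market and on $\nu$. In the model of [12], Lemma 1 of that paper gives $K=1$ with size $O(n+m)$. Logarithms below are natural unless a base is shown.

**Theorem 1** *There is $c>0$ such that, for all large $n$ and all $2\le K\le n^{c/\log\log n}$, there are an $n\times n$ correlation matrix $F\succeq\frac12I$ and a level $\nu$ with the following property. Let $D=I$, and let $V$ range over the diagonal matrices with diagonal entries in $[\frac12,\frac32]$. Then every second-order cone description of a $K$-approximation of $\Phi(\nu)$ has size at least $\exp(n^{c/\log K})$.*

This uncertainty set is that of [12], with $V_0=I$, $G=F$ and $\rho_i=\frac12$, intersected with the diagonal matrices. The choice $K=n^{c/(2\log\log n)}$ gives the size bound $n^{\log n}$.

Call a market *$s$-sparse* if $F$ is diagonal and each $L_i$ has at most $s$ nonzero rows.

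**Theorem 2**

*(i) In every $s$-sparse market, every $\Phi(\nu)$ has a $(1+\pi s/2)$-approximation with a second-order cone description of size $O(ns)$.*

*(ii) For each $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all powers of two $2\le s\le n^{c/\log\log n}$. There are an $s$-sparse market, with $n$ assets and at most $n$ factors, and a level $\nu$, for which every second-order cone description of an $s^{1-\gamma}$-approximation of $\Phi(\nu)$ has size at least $\exp(n^{c/\log s})$.*

## 3 Approximate reformulations of small size

### 3.1 Semidefinite approximation

We recall the argument of [18] for comparison. Put $M=F^{1/2}[V_0\phi,\ \phi_1L_1,\dots,\phi_nL_n]$. By convexity and symmetry, the factor term of $\sigma^2(\phi)$ is the maximum of $\|M\xi\|^2$ over vectors with blocks $\|\xi_i\|\le1$, $i=0,\dots,n$. It is at most
$$\min\Big\{\sum_i\lambda_i:\ M^TM\preceq\mathrm{diag}(\lambda_iI)\Big\}
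=\max\big\{\mathrm{Tr}(M^TMX):\ X\succeq0,\ \mathrm{Tr}\,X_{[ii]}\le1\big\},$$
where the $X_{[ii]}$ are the diagonal blocks. The constraint on the left is a linear matrix inequality in $(\phi,\lambda)$, by Schur complements.

Given a feasible $X$, draw $g\sim\mathcal N(0,X)$ and let $\xi$ have coordinates $\sqrt{X_{jj}}\,\mathrm{sign}(g_j)$. This vector is feasible. The arcsine formula and the Schur product theorem give $\mathbf E[\xi\xi^T]\succeq\frac2\pi X$. Hence the bound is accurate within $\pi/2$ in every market.

### 3.2 Second-order cone approximation

**Proof of Theorem 2(i):** Let $b_{ji}$ be the squared norm of row $j$ of $F^{1/2}L_i$. For $\phi\ge0$ define
$$R=\max_W\|F^{1/2}W\phi\|=\max_{\|u\|=1}\sum_i\phi_i\|L_i^TF^{1/2}u\|,\qquad
Q=\max_{p\ge0,\ \mathbf 1^Tp=1}\ \sum_i\phi_i\Big(\sum_jb_{ji}p_j\Big)^{1/2}.$$
Sparsity and the Cauchy–Schwarz inequality give $\|L_i^TF^{1/2}u\|^2\le s\sum_jb_{ji}u_j^2$. Thus $R^2\le sQ^2$.

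Next take $u\sim\mathcal N(0,\mathrm{diag}(p))$, so that $\mathbf E\|u\|\le1$. Every centered Gaussian vector $g$ satisfies $(\mathbf E\|g\|)^2\ge\frac2\pi\mathbf E\|g\|^2$. Taking expectations in $R\|u\|\ge\sum_i\phi_i\|L_i^TF^{1/2}u\|$ therefore gives $R^2\ge\frac2\pi Q^2$.

Put $R_0=\|F^{1/2}V_0\phi\|$. The set of matrices $W$ is symmetric, so the factor term of $\sigma^2(\phi)$ lies between $R_0^2+R^2$ and $(R_0+R)^2$. Also
$$(R_0+\sqrt s\,Q)^2\le(1+\pi s/2)\big(R_0^2+\tfrac2\pi Q^2\big).$$
Hence $U(\phi)=R_0^2+\frac2\pi Q^2+\phi^TD\phi$ satisfies $U\le\sigma^2\le(1+\pi s/2)U$.

Finally, omit from the following sums the assets with $L_i=0$. Lagrange duality gives
$$Q^2=\min\Big\{\sum_i\lambda_i:\ \lambda,w\ge0,\ \ \phi_i^2\le\lambda_iw_i\ \text{ for all } i,\ \ \sum_ib_{ji}w_i\le1\ \text{ for all } j\Big\}.$$
At most $ns$ of the last constraints are nontrivial. Thus the long-only portfolios with $U(\phi)\le\nu$ have a description of size $O(ns)$. ■

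## 4 Markets built from signed graphs

Fix $\varepsilon\in(0,\frac12)$. In this section and the next, constants and the meaning of "large" depend only on $\varepsilon$.

### 4.1 Graphs and local correlations

We need graphs whose spectrum rules out large cuts, but which look almost bipartite on every small vertex set. The next lemma is a variant of the construction in [8]. Property (ii) will be essential in Section 5.

**Lemma 1** *There are $\Delta\ge2$, $\delta\in(0,\frac1{20}]$ and an infinite increasing sequence of integers $q$, with consecutive ratios at most $2$, such that the following holds. For each $q$ there is a $\Delta$-regular graph on $\{1,\dots,q\}$ whose least adjacency eigenvalue is at least $-\varepsilon\Delta$. There is also a symmetric $q\times q$ matrix $\Gamma$ with unit diagonal such that*

*(i) $\Gamma_{uv}=-\cos(\pi\varepsilon/2)$ on every edge;*

*(ii) every row of $\Gamma$ has at most $q^{1/20}$ nonzero entries;*

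*(iii) every principal submatrix of order at most $2k$ is positive definite, where $k=\lfloor q^\delta\rfloor$.*

**Proof:** Fix a prime $p\equiv1\pmod4$ with $2\sqrt p\le\varepsilon(p+1)$, and put $\Delta=p+1$. For each large prime $p'\equiv1\pmod{4p}$, Lubotzky, Phillips and Sarnak [16] construct a $\Delta$-regular graph on $q=p'(p'^2-1)/2$ vertices. Its girth is at least $\frac23\log_pq$, and all its eigenvalues except the largest have modulus at most $2\sqrt p$. By the prime number theorem for progressions, consecutive values of $q$ have ratio tending to $1$.

Put $\rho=\sqrt{\cos(\pi\varepsilon/2)}$ and
$$\ell_0=\lfloor\tfrac14\log_pq\rfloor,\qquad r_0=\lceil4\delta\log q/\log(1/\rho)\rceil .$$
Choose $\delta$ so small that, for large $q$,
$$r_0\le\ell_0,\qquad\Delta^{r_0+1}\le q^{1/20},\qquad q^{3\delta/\ell_0}\le\rho^{-1/2}.$$
For $u\ne v$, set $\Gamma_{uv}=\rho(-\rho)^{\mathrm{dist}(u,v)}$ if the distance is at most $r_0$, and $\Gamma_{uv}=0$ otherwise. Then (i) and (ii) hold.

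Let $|S|\le2k$. Consider the subgraph formed by $S$ and all shortest paths of length at most $r_0$ between points of $S$. It has at most $4k^2(r_0+1)\le q^{3\delta}$ vertices. Let $H_\ell$ count its non-backtracking walks of length $\ell$, and let $\Lambda$ be its diagonal matrix of degrees.

A non-backtracking walk of length at most $\ell_0$ is determined by its endpoints, since the union of two such walks has too few edges to contain a cycle. A longer walk is determined by its endpoints and its positions at multiples of $\ell_0$. Hence every entry of $H_\ell$ is at most $q^{3\delta\ell/\ell_0}\le\rho^{-\ell/2}$, and $Z(z)=\sum_{\ell\ge0}z^\ell H_\ell$ converges uniformly for $|z|\le\rho$.

We have $H_2=H_1^2-\Lambda$ and $H_\ell=H_{\ell-1}H_1-H_{\ell-2}(\Lambda-I)$ for $\ell\ge3$. These recurrences give the standard identity [20]
$$Z(z)\big(I-zH_1+z^2(\Lambda-I)\big)=(1-z^2)I .$$
Thus the symmetric matrix $Z(z)$ is nonsingular for $z\in[-\rho,0]$. Since $Z(0)=I$, it follows that $Z(-\rho)\succ0$.

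On $S\times S$, uniqueness of short walks gives
$$\Gamma=(1-\rho)I+\rho\sum_{\ell\le r_0}(-\rho)^\ell H_\ell .$$
The omitted terms of $Z(-\rho)$, restricted to $S\times S$, have norm at most $2k\rho^{r_0/2}/(1-\sqrt\rho)=O(q^{-\delta})$. This is less than $1-\rho$ for large $q$, which proves (iii). ■

### 4.2 Assets and portfolios

Fix $q$ as in Lemma 1, an integer $t\ge1$, and $n\ge q^{2t}$. Let $\Omega$ consist of $t$ copies of $\{1,\dots,q\}$, and place the graph on each copy. An *assignment* is a vector $x=(x^1,\dots,x^t)\in\{\pm1\}^\Omega$.

An *equation* has the form $x_ix_j=b$, where $i<j\le q$ and $b=\pm1$. Its vector is $(e_i+be_j)/\sqrt2\in\mathbf R^q$. A *type* is a list of $t$ equations, one for each copy. Its vector is the tensor product of their vectors, which is a unit vector in $\mathbf R^{q^t}$ with $2^t$ nonzero entries.

There are fewer than $n$ types. Designate one asset for each type, and give the remaining assets arbitrary types. Let $A$ be the matrix whose $i$-th column $a_i$ is the vector of asset $i$. With $\circ$ denoting the entrywise product, define
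$$R(\phi)=\max_{w\in[-1,1]^n}\|A(w\circ\phi)\|,\qquad
\mathrm{val}(\phi,x)=\sum_{i:\ x\text{ satisfies all equations of asset }i}\phi_i .$$

A *relabeling* is a pair $y=(\tau,\eta)$, where $\tau$ is a permutation of $\Omega$ preserving each copy and $\eta\in\{\pm1\}^\Omega$. It maps $x$ to the assignment $z=z(x,y)$ with $z_{\tau(i)}=\eta_ix_i$. The statement that $z$ cuts the edge $\{\tau(i),\tau(j)\}$ is the equation $x_ix_j=-\eta_i\eta_j$.

Thus each choice of one edge in every copy determines a type. The *graph portfolio* $\phi_y$ puts equal weights on the $(q\Delta/2)^t$ assets designated for these types. Then $\mathrm{val}(\phi_y,x)$ is the fraction of choices in which $z(x,y)$ cuts all $t$ edges.

**Lemma 2** *For every relabeling $y$, every assignment $x$ and every $\phi\ge0$,*
$$\|\phi_y\|^2\le q^{-t},\qquad R(\phi_y)^2\le\Big(\frac{1+\varepsilon}q\Big)^t,\qquad R(\phi)^2\ge\Big(\frac2q\Big)^t\mathrm{val}(\phi,x)^2 .$$

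**Proof:** We have $\|\phi_y\|^2=(2/(q\Delta))^t$. Within one copy, the outer products of the vectors of the edge equations sum to $(\Delta I-\tilde H)/2$. Here $\tilde H$ is the adjacency matrix conjugated by a signed permutation, so the sum has norm at most $\Delta(1+\varepsilon)/2$. The columns of $A$ in the support of $\phi_y$ therefore form a tensor product of squared norm at most $(\Delta(1+\varepsilon)/2)^t$. This gives the first two bounds.

For the third, let $u=q^{-t/2}x^1\otimes\dots\otimes x^t$, a unit vector. Then $|a_i^Tu|$ equals $(2/q)^{t/2}$ if $x$ satisfies all equations of asset $i$, and $0$ otherwise. Finally, $R(\phi)\ge\sum_i\phi_i|a_i^Tu|$. ■

## 5 Lower bounds for second-order cone descriptions

Lemma 2 says that graph portfolios have small risk, and that small risk forces $\mathrm{val}$ to be small. We show that no small system can contain the graph portfolios and also enforce this conclusion.

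### 5.1 Reduction to nonnegative rank

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next lemma combines the factorization theorem of [21, 14] with rescaling, as in [4]. The replacement of cones by polyhedra goes back to [1].

**Lemma 3** *Let $P$ have a second-order cone description of size $N$. Take finitely many points $\phi_y\in P$ and finitely many affine functions $\ell_x$ that are nonnegative on $P$, with $\ell_x(\phi_y)\le\theta$ for all $x,y$. For $0<\lambda\le1$, the matrix $\ell_x(\phi_y)+\lambda\theta$ has nonnegative rank at most $6(N+1)^{3/2}/\sqrt\lambda$.*

**Proof:** Split the second-order cones into three-dimensional ones. The system then has at most $N$ blocks, each a half-line or a $2\times2$ semidefinite cone. Replace each block by the smallest face containing its feasible values, and restrict it to the span of that face. The system becomes strictly feasible. Conic duality now gives positive semidefinite $2\times2$ matrices with
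$$\ell_x(\phi_y)=\sum_{j=0}^N\mathrm{Tr}\big(X_j(x)Y_j(y)\big),$$
where the term $j=0$ accounts for a nonnegative constant depending on $x$.

Fix $j$, and let $\bar X$ maximize the determinant over the convex hull of the $X_j(x)$. If the maximum is zero, the $X_j(x)$ are multiples of one matrix, and this term has nonnegative rank at most one. Otherwise, apply inverse congruences to $X_j$ and $Y_j$ so that $\bar X=I$. Optimality gives $\mathrm{Tr}\,X_j(x)\le2$. Also $\mathrm{Tr}\,Y_j(y)=\mathrm{Tr}(\bar XY_j(y))\le\theta$.

Put $\zeta=\lambda/(N+1)$. The positive semidefinite matrices of trace one form a disc. After normalization of the trace, $X_j(x)+\zeta I$ lies in the concentric disc of relative radius $1/(1+\zeta)$. This smaller disc is contained in a regular polygon with $\lceil4/\sqrt\zeta\rceil$ vertices inscribed in the large one. So $\mathrm{Tr}((X_j(x)+\zeta I)Y_j(y))$ has nonnegative rank at most $\lceil4/\sqrt\zeta\rceil$.

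The total amount added depends only on $y$ and is at most $\lambda\theta$. One more nonnegative rank-one term raises it to exactly $\lambda\theta$. In all we have used at most $(N+1)\lceil4/\sqrt\zeta\rceil+1$ terms. ■

### 5.2 Random relabelings

Extend $\Gamma$ to $\Omega$ as a block diagonal matrix. For $S\subset\Omega$ with $|S|\le2k$, let $\mathbf P_S$ be the law of the signs of a centered Gaussian vector with covariance $\Gamma_{S\times S}$. These laws agree on common coordinates. Write $z^S=\prod_{i\in S}z_i$, let $c_S$ be its mean under $\mathbf P_S$, and put
$$\Psi(z)=\sum_{|S|\le2k}c_Sz^S,\qquad \mathcal L_y(f)=\mathbf E_x\big[f(x)\Psi(z(x,y))\big],$$
where $x$ is uniform.

If $g$ depends only on the coordinates in a set $S$ with $|S|\le2k$, then $\mathbf E_z[g(z)\Psi(z)]$ is the mean of $g$ under $\mathbf P_S$. By Lemma 1(i), these laws cut an edge with probability $1-\varepsilon/2$, and different copies are independent. Hence, for $t\le k$,
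$$\mathcal L_y(1)=1,\qquad\mathcal L_y\big(\mathrm{val}(\phi_y,\cdot)\big)=(1-\varepsilon/2)^t. \tag{1}$$

The function $\Psi$ need not be nonnegative. Nevertheless, a fixed bounded function almost never detects this.

**Lemma 4** *Let $q$ be large. For every $t$ and every $f:\{\pm1\}^\Omega\to[0,1]$, the fraction of relabelings $y$ with $\mathcal L_y(f)<-2^{-k}$ is less than $2^{-k}$.*

**Proof:** Put $h=q^{1/20}$ and $\beta=6khq^{-1/4}$. Since $k\le q^{1/20}$, we may assume that $k\ge2$, $q^{1/4}\ge e$ and $k^2\beta\le1/256$.

For a function $g$ on a Boolean cube, the hypercontractive inequality [19, Chapters 9–10] states that $\sum_\alpha(p-1)^{|\alpha|}\hat g(\alpha)^2\le\|g\|_p^2$ for $1\le p\le2$. With $p=1+1/k$ and $0\le g\le1$, it gives
$$\Big(\sum_{|\alpha|=\ell}\hat g(\alpha)^2\Big)^{1/2}\le k^{\ell/2}(\mathbf Eg)^{k/(k+1)}\le k^{\ell/2}\big(2\,\mathbf Eg+2^{-k}\big). \tag{2}$$
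For the second step, distinguish the cases $\mathbf Eg\ge2^{-k-1}$ and $\mathbf Eg<2^{-k-1}$.

Suppose that the set $\mathcal B=\{y:\mathcal L_y(f)<-2^{-k}\}$ has density at least $2^{-k}$. We will find a subset of $\mathcal B$ on which the average of $\mathcal L_y(f)$ exceeds $-2^{-k}$.

*Step 1: fixing a few coordinates.* Write $y_i=(\tau(i),\eta_i)$. Choose a largest set $J\subset\Omega$ such that some value of $y_J$ is taken by at least a fraction $q^{-3|J|/4}$ of $\mathcal B$. Such a set exists, since the empty set qualifies. Let $\mathcal C$ be the set of all relabelings with this value of $y_J$, and put $\mathcal B'=\mathcal B\cap\mathcal C$.

Since $q(q-1)\cdots(q-j+1)\ge(q/e)^j$ for $j\le q$, the density of $\mathcal C$ is at most $(e/(2q))^{|J|}$. Thus
$$1\ge|\mathcal B'|/|\mathcal C|\ge2^{-k}(2q^{1/4}/e)^{|J|}\ge2^{|J|-k}. \tag{3}$$
In particular $|J|\le k$.

Let $\mathbf P'$ and $\mathbf E'$ refer to a uniform element of $\mathcal B'$. For $\alpha\subset\Omega\setminus J$, maximality of $J$ shows that each value of $y_\alpha$ has probability at most $q^{-3|\alpha|/4}$. Hence each value of $\tau|_\alpha$ has probability at most $(2q^{-3/4})^{|\alpha|}$.

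*Step 2: most coefficients vanish.* Let $\alpha\subset\Omega\setminus J$ have size $\ell\le2k$. Join distinct $i,j\in\alpha\cup J$ when $\Gamma_{\tau(i)\tau(j)}\ne0$. Call $\alpha$ *linked* if none of its elements is isolated in this graph. An isolated element contributes an independent uniform sign. So unless $\alpha$ is linked, $c_{\tau(\alpha\cup T)}=0$ for all $T\subset J$ with $|\alpha\cup T|\le2k$.

We count the values of $\tau|_\alpha$ for which $\alpha$ is linked. Choose a root in each component that misses $J$. Such a component has at least two elements, so there are at most $\ell/2$ roots. Give every other element of $\alpha$ a parent that is one step closer to a root or to $J$.

There are at most $(3k)^\ell$ patterns of roots and parents. Given the pattern, a root has at most $q$ possible images. Any other element has at most $h$, once the image of its parent is known. Since $\tau|_J$ is fixed,
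$$\mathbf P'(\alpha\text{ is linked})\le(3kh)^\ell q^{\ell/2}(2q^{-3/4})^\ell=\beta^\ell. \tag{4}$$

*Step 3: the remaining signs are nearly uniform.* For each permutation $\tau$ occurring in $\mathcal C$, let $g_\tau$ be the indicator of $\mathcal B'$ as a function of the signs outside $J$. Let $G_\tau$ be its mean. By (3), the uniform average $\bar G$ of the $G_\tau$ is at least $2^{-k}$.

Under $\mathbf P'$, the law of $\tau$ has density $G_\tau/\bar G$, and $\mathbf E'[\eta^\alpha\mid\tau]=\hat g_\tau(\alpha)/G_\tau$. The first inequality of (2) and Jensen's inequality give
$$\mathbf E'\sum_{|\alpha|=\ell}\mathbf E'[\eta^\alpha\mid\tau]^2
\le k^\ell\,\frac{\mathrm{avg}_\tau\,G_\tau^{1-2/(k+1)}}{\bar G}
\le k^\ell\,\bar G^{-2/(k+1)}\le4k^\ell. \tag{5}$$
Here and below, $\alpha$ ranges over subsets of $\Omega\setminus J$.

*Step 4: averaging.* For $a\in\{\pm1\}^J$, let $f_a$ be the restriction of $f$ to $x_J=a$. Expanding $\Psi$ gives
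$$\mathcal L_y(f)=\mathbf E_a\sum_{|\alpha|\le2k}\hat f_a(\alpha)\,\eta^\alpha\,\psi_{\tau,\alpha}(a),\qquad
\psi_{\tau,\alpha}(a)=\sum_{T\subset J,\ |\alpha|+|T|\le2k}c_{\tau(\alpha\cup T)}\prod_{i\in T}\eta_ia_i. \tag{6}$$
If $|\alpha|\le k$, every $T\subset J$ occurs in the sum. Then $\psi_{\tau,\alpha}(a)$ is $2^{|J|}$ times the mean, under $\mathbf P_{\tau(\alpha\cup J)}$, of
$$z^{\tau(\alpha)}\cdot\mathbf 1\{z_{\tau(i)}=\eta_ia_i\text{ for all }i\in J\}.$$
It follows that $\psi=\psi_{\tau,\emptyset}$ is nonnegative, has mean one, and is the same for all $y\in\mathcal B'$. It also follows that $|\psi_{\tau,\alpha}|\le\psi$ when $|\alpha|\le k$. For larger $\alpha$ we use $|\psi_{\tau,\alpha}|\le2^{|J|}\le2^k$. Put $B_\ell(a)=\psi(a)$ for $\ell\le k$, and $B_\ell(a)=2^k$ for $\ell>k$.

By Step 2, $\psi_{\tau,\alpha}$ vanishes unless $\alpha$ is linked. Condition on $\tau$ and apply the Cauchy–Schwarz inequality. With (4) and (5), this gives
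$$\sum_{|\alpha|=\ell}\big(\mathbf E'[\eta^\alpha\psi_{\tau,\alpha}(a)]\big)^2\le4B_\ell(a)^2(k\beta)^\ell .$$
Now average (6) over $\mathcal B'$. By (2) and Cauchy–Schwarz again, for each $a$ the terms with $|\alpha|=\ell\ge1$ have a sum of modulus at most
$$2B_\ell(a)\,(2\,\mathbf Ef_a+2^{-k})\,(k^2\beta)^{\ell/2}\le2B_\ell(a)\,(2\,\mathbf Ef_a+2^{-k})\,16^{-\ell}.$$
The term $\alpha=\emptyset$ equals $\psi(a)\mathbf Ef_a$. Therefore
$$\begin{aligned}
\mathbf E'\mathcal L_y(f)&\ge\mathbf E_a\Big[\psi(a)\Big(\mathbf Ef_a-\tfrac2{15}(2\,\mathbf Ef_a+2^{-k})\Big)\Big]-6\cdot2^k\sum_{\ell>k}16^{-\ell}\\
&\ge-\tfrac2{15}2^{-k}-\tfrac25\,8^{-k}>-2^{-k}.
\end{aligned}$$
This contradicts $\mathcal B'\subset\mathcal B$. ■

### 5.3 The size bound

**Lemma 5** *Put $c_1=\delta/4$. Let $n$ be large and $1\le t\le c_1\log n/\log\log n$. Let $q$ be the largest member of the sequence in Lemma 1 with $q^{2t}\le n$. Suppose that $P\subset\mathbf R^n$ contains every graph portfolio, and that*
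$$\mathrm{val}(\phi,x)\le(1-\varepsilon)^t\qquad\text{for all }\phi\in P\text{ and all }x. \tag{7}$$
*Then every second-order cone description of $P$ has size at least $\exp(n^{c_1/t})$.*

**Proof:** The bound on $t$ says that $n^{c_1/t}\ge\log n$. Hence $q$ exists, is large, and satisfies $q\ge\frac12n^{1/(2t)}$. Consequently
$$k\ge\tfrac13n^{2c_1/t}\ge\tfrac13n^{c_1/t}\log n\ge t. \tag{8}$$

Let the description have size $N$. Put $\theta=(1-\varepsilon)^t$ and
$$M(x,y)=(1+\varepsilon/4)\theta-\mathrm{val}(\phi_y,x).$$
By (7) and Lemma 3, we can write $M(x,y)=\sum_{j=1}^rf_j(x)g_j(y)$ with nonnegative factors and $r\le12(N+1)^{3/2}/\sqrt\varepsilon$. Discard zero terms and scale so that $\max f_j=1$. Then $g_j\le\max M\le2\theta$.

Suppose that $r\le2^k$. By Lemma 4, some $y$ satisfies $\mathcal L_y(f_j)\ge-2^{-k}$ for all $j$. Since $(1-\varepsilon/2)^t\ge(1+\varepsilon/2)\theta$, equation (1) gives
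$$-\varepsilon\theta/4\ \ge\ \mathcal L_y\big(M(\cdot,y)\big)=\sum_jg_j(y)\mathcal L_y(f_j)\ \ge\ -2\theta r2^{-k}.$$
Thus $r\ge\varepsilon2^k/8$, and this also holds when $r>2^k$. For large $k$ we obtain $N\ge2^{k/2}$, and (8) completes the proof. ■

## 6 Robust portfolio selection with sparse loadings

### 6.1 One factor per asset

**Proof of Theorem 1:** Take $\varepsilon=1/20$, $c=c_1/17$ and $t=\lceil\log_{3/2}(32K)\rceil$. Then $t\le17\log K$, so $t$ is in the range of Lemma 5. Choose $q$ as in that lemma and put
$$F=\tfrac12(I+A^TA),\qquad\nu=4\big((1+\varepsilon)/q\big)^t .$$
The columns of $A$ are unit vectors, so $F$ is a correlation matrix. The worst-case variance is
$$\sigma^2(\phi)=\|\phi\|^2+\tfrac12\max_{v\in[1/2,\,3/2]^n}\big(\|v\circ\phi\|^2+\|A(v\circ\phi)\|^2\big).$$
We claim that
$$\tfrac18R(\phi)^2\le\sigma^2(\phi)\le\tfrac{17}8\|\phi\|^2+\tfrac98R(\phi)^2 .$$
The upper bound follows from $|v_i|\le\frac32$. For the lower bound, let $w$ attain $R(\phi)$. One of the two vectors $v=\mathbf 1\pm w/2$ has $\|A(v\circ\phi)\|\ge R(\phi)/2$.

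By Lemma 2, every graph portfolio therefore belongs to $\Phi(\nu)$. By the same lemma, every $\phi\ge0$ with $\sigma^2(\phi)\le K\nu$ satisfies
$$\mathrm{val}(\phi,x)^2\le32K\Big(\frac{1+\varepsilon}2\Big)^t\le\Big(\frac{3(1+\varepsilon)}4\Big)^t\le(1-\varepsilon)^{2t}. \tag{9}$$
So Lemma 5 applies to every $K$-approximation of $\Phi(\nu)$. It gives size at least $\exp(n^{c_1/t})\ge\exp(n^{c/\log K})$. ■

### 6.2 Several uncorrelated factors per asset

**Proof of Theorem 2(ii):** Choose $\varepsilon\in(0,\frac12)$ with $2^{-\gamma/2}(1+\varepsilon)\le1-\varepsilon$. Put $c=c_1\log2$ and $t=\log_2s$, and choose $q$ as in Lemma 5. Let $\Pi_i$ be the coordinate projection onto the support of $a_i$. For $\zeta>0$, take
$$m=q^t,\quad F=I,\quad V_0=0,\quad D=\zeta I,\quad L_i=(a_ia_i^T+\zeta\Pi_i)^{1/2},\quad\nu=\big((1+\varepsilon)^2/q\big)^t .$$
This market is $s$-sparse.

The $i$-th ellipsoid contains the segment $[-a_i,a_i]$ and tends to it as $\zeta\to0$. Hence $\sigma^2\ge R^2$, and $\sigma^2(\phi)\to R(\phi)^2$ for each $\phi$. By Lemma 2 we can fix $\zeta$ so that the finitely many graph portfolios all belong to $\Phi(\nu)$. If $\phi\in\Phi(s^{1-\gamma}\nu)$, the same lemma gives
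$$\mathrm{val}(\phi,x)\le\big(2^{-\gamma/2}(1+\varepsilon)\big)^t\le(1-\varepsilon)^t .$$
Lemma 5 now gives size at least $\exp(n^{c_1/t})=\exp(n^{c/\log s})$. ■

### 6.3 Robust maximum Sharpe ratio problem

Let $\mu\ge0$ now denote the vector of worst-case excess returns. After homogenization, as in [12], the optimal robust Sharpe ratio is
$$S(\mu)=\max_{\phi\in C}\mu^T\phi,\qquad C=\{\phi\ge0:\sigma^2(\phi)\le1\}.$$
Optimizing over a subset $P\subset C$ certifies the Sharpe ratio $\sup_P\mu^T\phi$.

**Corollary 1** *In the market of Section 6.1, let a nonempty set $P\subset C$ have a second-order cone description of size less than $\exp(n^{c/\log K})-2n$. Then for some $\mu\ge0$ the certified Sharpe ratio is less than $\sqrt{2/K}\,S(\mu)$.*

**Proof:** Suppose not. Let $P'=\{\phi:0\le\phi\le\phi'\text{ for some }\phi'\in P\}$, which needs $2n$ more inequalities. A nonnegative point outside the closure of $P'$ is separated from it by some $\mu\ge0$. Hence this closure contains $\sqrt{2/K}\,C$. Since $P'$ is closed under decreasing coordinates within the orthant, $P'$ itself contains $K^{-1/2}C$.

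The set $\sqrt{K\nu}\,P'$ therefore contains every graph portfolio. It satisfies (7), by (9) and the monotonicity of $\mathrm{val}$. This contradicts Lemma 5. ■

### 6.4 Summary

The factor that polynomial size can guarantee depends on the uncertainty structure as follows.

| Uncertainty in the loadings | Second-order cones | Semidefinite cones |
|---|---|---|
| One common shape [12] | $1$ | $1$ |
| $s$-sparse, $s$ a fixed power of two | between $s$ and $1+\pi s/2$ | at most $\pi/2$ |
| One factor per asset, general $F$ | at least $n^{\Omega(1/\log\log n)}$ | at most $\pi/2$ |

The lower bounds concern worst-case markets, and formulations whose risk constraint is fixed before the return vector is chosen. They do not restrict algorithms that generate constraints adaptively. We do not know whether the bound in the last row can be raised to a fixed power of $n$.
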